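# Linear Regions and Besov Function Approximation with Near-Identity Residual Networks: A Threshold at Logarithmic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical theories of convolutional residual networks (ConvResNets) use $M$ residual branches with Lipschitz constant $O(1/M)$, and compensate with a very large final layer. We ask what this scaling costs when the final layer is unrestricted. We prove that such a ReLU network on $\mathbb R^k$, with blocks of bounded size, has at most $\exp(O(\log^kM))$ linear regions, and that this order is attained for every $k$. As a consequence, its VC dimension is nearly linear in $M$, although general deep networks reach order $M^2$. The restriction disappears at logarithmic width. For Besov functions of smoothness $s$ on a $d$-dimensional manifold, the best uniform error of these ConvResNets is $M^{-s/d+o(1)}$ with $o(\log M)$ channels, and $M^{-2s/d+o(1)}$ with $\omega(\log M)$ channels.

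## 1 Introduction

Depth makes ReLU networks expressive in three related ways. A network of fixed width with $M$ layers can have $2^{\Theta(M)}$ linear regions (Montúfar et al., 2014). Its VC dimension can be of order $M^2$, because successive layers extract many bits from one weight (Bartlett et al., 1998, 2019). The same mechanism approximates $s$-smooth functions of $d$ variables with error $M^{-2s/d}$, which doubles the classical exponent (Yarotsky, 2018; Siegel, 2023).

The theory of ConvResNets uses networks of a special kind. Building on Oono and Suzuki (2019), Liu, Chen, Zhao and Liao (2021) approximate Besov functions on a manifold with error $O(M^{-s/d})$, using $M$ blocks and a fixed number of channels. To control covering numbers, they shrink each residual branch until its Lipschitz constant is $O(1/M)$. The final linear layer, or *readout*, undoes this shrinking with weights bounded by $\kappa_2=\exp(O(\log^2M))$.

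Is this rescaling harmless in general? Since ReLU is homogeneous, any computation can be carried out at ever smaller scales and magnified at the end. On the other hand, the identity connections retain all earlier values, and these hide the smaller ones. Existing bounds do not decide the question. The general VC bound does not use the scaling, and the covering bound becomes vacuous when $\kappa_2$ is unrestricted.

We show that the answer depends on the dimension $k$ of the state passed between blocks, which we call the *width*. Theorems 1–3 can be summarized as follows.

**Theorem (informal).** *Consider ReLU residual networks with $M$ small blocks, branches of Lipschitz constant $O(1/M)$, and an arbitrary linear readout.*

1. *For fixed $k$, the largest number of linear regions is $\exp(\Theta(\log^kM))$.*
2. *For fixed $k\ge5$, the VC dimension lies between constant multiples of $M\log^{k-4}M$ and $M\log^{k+1}M$.*
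3. *For ConvResNets, the optimal approximation exponent on a Besov ball is $s/d$ when $k=o(\log M)$, and $2s/d$ when $k/\log M\to\infty$.*

Thus the rate of Liu et al. (2021) is optimal, up to logarithms, for networks with their scaling and width. No readout and no amount of numerical precision improves its exponent. Logarithmically many channels do improve it.

**Related work.** Near-identity compositions are studied by Bartlett, Evans and Long (2018), and invertible residual networks by Behrmann et al. (2019). Kuehn et al. (2026) and Zhou et al. (2026) study how width affects the universality of residual networks. Our question concerns rates, in a regime where universality already holds.

Hanin and Rolnick (2019) show that random networks have few regions on average. For iterates of one piecewise affine map, Buzzi (2001) and Kruglikov and Rypdal (2006) bound the exponential growth rate of the dynamics, which is zero for piecewise isometries. Our bound is explicit, holds in the worst case, and allows a different map in every block.

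Several ideas in the proofs come from elsewhere. Charging an intersection to the smaller of two objects is standard for low-density scenes in computational geometry (de Berg et al., 2002). We iterate this idea through all dimensions. Halving recursions with quasi-polynomial solutions occur for parametric shortest paths (Gusfield, 1980; Carstensen, 1983). Our fixed-width construction borrows occupied coordinates and restores them, in the spirit of catalytic computation (Buhrman et al., 2014). The construction at logarithmic width uses the reversible simulation of Bennett (1989).

Table 1 compares the resulting bounds.

| | Near-identity blocks | Readout | Capacity | Approximation exponent |
|---|---|---|---|---|
| Bartlett et al. (2019); Siegel (2023) | no | arbitrary | VC dimension $\widetilde\Theta(M^2)$ | $2s/d$ |
| Liu et al. (2021) | yes | at most $\kappa_2$ | entropy $\widetilde O(M\log\kappa_2)$ | $s/d$ attained |
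| This paper, $k=o(\log M)$ | yes | arbitrary | VC dimension $M^{1+o(1)}$ | exactly $s/d$ |
| This paper, $k=\omega(\log M)$ | yes | arbitrary | VC dimension $M^{2+o(1)}$ | exactly $2s/d$ |

*Table 1: Networks with $M$ blocks, each of size $M^{o(1)}$.*

Section 2 collects definitions and quoted results. Section 3 states the theorems, Section 4 proves Theorem 1, and Section 5 concludes. The other proofs are in the appendices.

## 2 Preliminaries

**Notations.** Unless indicated, norms and Lipschitz constants are Euclidean. The closed ball with center $z$ and radius $r$ is $B_r(z)$, and $e_1,e_2,\dots$ are the coordinate vectors. The letter $c$ denotes positive constants that may change between occurrences. Throughout, $M\ge6$ and

$$\ell_+=\lceil\log_2M\rceil,\qquad \ell_-=\lfloor\log_3(M/6)\rfloor,\qquad \binom{\ell}{\le k}=\sum_{i=0}^k\binom{\ell}{i}.$$

These sums satisfy

$$\binom{\ell}{\le k}=\binom{\ell-1}{\le k}+\binom{\ell-1}{\le k-1}.\tag{1}$$

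They are of order $\ell^k$ for fixed $k$, equal $2^{o(\ell)}$ when $k=o(\ell)$, and never exceed $2^\ell$.

### 2.1 Besov functions on a manifold

**Assumption 1.** $\mathcal M\subset[-B,B]^D$ is a compact smooth $d$-dimensional submanifold without boundary. Moreover, $1\le p,q\le\infty$ and $d/p+1\le s<\infty$.

Fix a finite atlas $(U_i,\phi_i)$ of rescaled tangent projections. Each $\phi_i$ is then the restriction of an affine map, and we arrange that $\phi_i(U_i)\subset(0,1)^d$. Let $\{\rho_i\}$ be a subordinate smooth partition of unity. Following Liu et al. (2021), set

$$\|f\|_{B^s_{p,q}(\mathcal M)}=\sum_i\|(f\rho_i)\circ\phi_i^{-1}\|_{B^s_{p,q}(\mathbb R^d)}.$$

Let $\mathcal U$ be the unit ball of this norm. It is bounded in $L^\infty$ because $s>d/p$. For a function class $\mathcal F$, define

$$\operatorname{err}(\mathcal F)=\sup_{f\in\mathcal U}\ \inf_{\bar f\in\mathcal F}\|f-\bar f\|_{L^\infty(\mathcal M)}.$$

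### 2.2 Convolutional residual networks

We use the architecture of Liu et al. (2021). The input $x\in\mathbb R^D$ is padded with zero columns to a state $Z\in\mathbb R^{D\times C}$. The columns are called channels. A convolutional layer maps $Z$ to the matrix with entries

$$\operatorname{ReLU}\Big(\sum_{a=1}^{K}\sum_{l}\mathcal W_{j,a,l}Z_{i+a-1,l}+b_{i,j}\Big),$$

where rows beyond the $D$-th are zero and $2\le K\le D$. Each of the $M$ blocks adds to the state the output of a branch with at most $L$ such layers and at most $J\ge C$ channels. An affine readout is applied to the final state.

### 2.3 Quoted results

- **(F1)** (John, 1948.) A nonempty compact convex set in $\mathbb R^k$ contains an ellipsoid of its own dimension whose concentric $k$-fold dilate contains the set.
- **(F2)** (Warren's bound; Goldberg and Jerrum, 1995.) A list of $m\ge1$ polynomials of degree at most $\Delta\ge1$ in $w$ real variables takes at most $(8e\Delta m)^w$ sign vectors in $\{-,0,+\}^m$.
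- **(F3)** (Björner et al., 1999, Chapter 3.) The signs of the square minors of a real matrix determine the set of sign vectors of its column space.
- **(F4)** (Siegel, 2023.) If $1\le p,q\le\infty$ and $s>d/p$, ReLU networks of width $25d+31$ and depth $T$ approximate the unit ball of $B^s_{p,q}([0,1]^d)$ with uniform error $O(T^{-2s/d})$.
- **(F5)** (Liu et al., 2021, Theorem 1 and its proof.) Under Assumption 1, every $f\in\mathcal U$ is within $\varepsilon$ of a ConvResNet with $M=O(\varepsilon^{-d/s})$, $L=O(\log(1/\varepsilon)+D)$, $J=O(D)$ and $C=3$. Its branches read only the first channel and write only to the other two. Its readout uses only those two.

## 3 Theory

### 3.1 Near-identity residual networks

A residual network of width $k$ computes

$$f(x)=\langle W,\Phi(Px)\rangle+b,\qquad \Phi=(\mathrm{id}+F_M)\circ\cdots\circ(\mathrm{id}+F_1).\tag{2}$$

Here $P$ is a fixed map into $\mathbb R^k$, and each branch $F_m:\mathbb R^k\to\mathbb R^k$ is a feedforward ReLU network. An architecture has *block size* $S\ge k$ if every branch has at most $S$ units, $S$ affine layers and $S$ parameters. Each weight or bias is a constant or one of the parameters of its block, so weight sharing within a block is allowed.

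**Definition 1.** For $0<\lambda\le M/2$, the network (2) is *$\lambda$-stable* if $\operatorname{Lip}(F_m)\le\lambda/M$ for all $m$.

The readout and the biases are unrestricted. The near-identity regime is $\lambda=O(1)$.

We write $\mathcal S_\lambda(M,L,J,K,C)$ for the class of $\lambda$-stable ConvResNets. After padding with zero channels and identity layers, they all belong to one architecture with $k=DC$ and $S=2DLJ^2$.

### 3.2 Linear regions

The *activation pattern* of $z\in\mathbb R^k$ records which units of $\Phi$ receive a positive input. A *cell* is a nonempty set of points sharing a pattern.

For a binary pattern $\sigma$, replace each ReLU by multiplication with its entry of $\sigma$. The input of unit $u$ then becomes an affine function $g_u^\sigma(z)$. By induction over the units, $z$ has pattern $\sigma$ exactly when

$$g_u^\sigma(z)>0\ \text{ for }\sigma_u=1,\qquad g_u^\sigma(z)\le0\ \text{ for }\sigma_u=0.\tag{3}$$

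Hence cells are convex, and $\Phi$ is affine on each of them.

**Theorem 1.** *Let $k\ge1$ and $0<\lambda\le M/2$.*

*(i) There is an absolute constant $c$ such that every $\lambda$-stable network of width $k$ and block size $S$ satisfies*

$$\log\#\{\text{cells}\}\le c\,(S+k^2+k\lambda)\binom{\ell_+}{\le k}.$$

*(ii) There is a $\lambda$-stable network of width $k$, with two units per branch, for which $\Phi$ agrees on open sets with at least $2^{\binom{\ell_-}{\le k}}$ different affine maps.*

For fixed $k$, $S$ and $\lambda$, both bounds on the number of cells are $\exp(\Theta(\log^kM))$.

An upper Lipschitz bound on $\Phi$ would not suffice for (i). The maps $z\mapsto|z|-2^{-m}$, $1\le m\le M$, are 1-Lipschitz, and their composition has $2^M$ pieces. The proof also uses the Lipschitz constants of the inverse maps.

### 3.3 Statistical theory

**Theorem 2.** *Let $\mathcal F$ consist of all $\lambda$-stable networks with a given architecture of width $k$ and block size $S$.*

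*(i) For an absolute constant $c$, the classifiers $\mathbf 1\{f>0\}$ satisfy*

$$\operatorname{VCdim}(\mathcal F)\le c\,M(1+\lambda)S^3\,\ell_+\binom{\ell_+}{\le k}.$$

*(ii) Suppose that $k\ge5$, $P=\mathrm{id}$, and the branches are fully connected with two hidden layers of four units and a linear output. Then*

$$\operatorname{VCdim}(\mathcal F)\ge\lfloor M/3\rfloor\max\Big\{\binom{\ell_-}{\le k-4},\ \lfloor\lambda/36\rfloor\Big\}.$$

At fixed width, the VC dimension is therefore $M(1+\lambda)$ up to logarithmic factors. This interpolates between the near-identity regime and the classical order $M^2$. For fixed $k$, $S$ and $\lambda$, the usual VC inequality gives a uniform generalization gap $\widetilde O(\sqrt{M/n})$ for classification from $n$ samples, with no bound on the readout and no margin condition. Theorem 2 is proved in Appendix A.

### 3.4 Approximation theory

**Theorem 3.** *Suppose Assumption 1 holds. Let $\mathcal S=\mathcal S_\lambda(M,L,J,K,C)$ and $S=2DLJ^2$.*

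*(i) We have*

$$\operatorname{err}(\mathcal S)\ge c\Big[M(1+\lambda)S^3\,\ell_+\binom{\ell_+}{\le DC}\Big]^{-s/d}.$$

*(ii) For every $\nu>0$ there is $c_\nu$ such that $C\ge c_\nu\log M$ and $L\ge D$ imply*

$$\operatorname{err}(\mathcal S)\le c_\nu M^{-2s/d+\nu}.$$

*The constants may depend on the manifold, its atlas and partition of unity, and $s,p,q$. They do not depend on $\lambda$.*

Theorem 3 is proved in Appendix B. It locates the threshold.

**Corollary 1.** *Fix $\lambda>0$. Let $L$ and $J$ be $M^{o(1)}$, with $L\ge c\log M$ and $J\ge c$ for a sufficiently large $c$. Then*

$$\operatorname{err}(\mathcal S)=\begin{cases}M^{-s/d+o(1)}&\text{if }3\le C=o(\log M),\\ M^{-2s/d+o(1)}&\text{if }C/\log M\to\infty.\end{cases}$$

*Proof.* The binomial sum in Theorem 3(i) is $M^{o(1)}$ in the first case and at most $2M$ in the second. This gives both lower bounds. The second upper bound is Theorem 3(ii). For the first, take the network in (F5). Multiply the last layer of every branch by a small positive number, and divide the readout weights by that number. The function is unchanged, and the network becomes $\lambda$-stable. ∎

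## 4 Proof of Theorem 1

The proof has four steps:

1. Count cells according to the dimension in which they are large.
2. Bound these counts for the overlay of two partitions.
3. Halve the network repeatedly to obtain (i).
4. Build a network that follows the same recursion to obtain (ii).

**Step 1: Fat cells.**

A *convex partition* is a finite partition of $\mathbb R^k$ into nonempty convex sets. The overlay $\mathcal P\vee\mathcal Q$ consists of the nonempty intersections of their cells. A *$j$-disk* is a closed ball in a $j$-dimensional affine subspace. In particular, a $0$-disk is a point.

For $0<\gamma\le1$, call a set $E$ *$(j,\gamma)$-fat in $B_r(z)$* if $E\cap B_r(z)$ contains a $j$-disk of radius $\gamma r$. Define

$$N_j(\mathcal P,\gamma)=\max_{z,\ r>0}\#\{E\in\mathcal P:E\text{ is }(j,\gamma)\text{-fat in }B_r(z)\}.$$

This quantity is nonincreasing in $\gamma$. It is at least 1, because some cell has an interior point. Taking a large ball, and comparing volumes, gives respectively

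$$N_0(\mathcal P,\gamma)=|\mathcal P|,\qquad N_k(\mathcal P,\gamma)\le\gamma^{-k}.\tag{4}$$

The *distortion* of a bijection $\Psi$ of $\mathbb R^k$ is $\operatorname{Lip}(\Psi)\operatorname{Lip}(\Psi^{-1})$.

**Lemma 1.** *Suppose $\Psi$ has distortion at most $\Lambda$ and is affine on each cell of a convex partition $\mathcal P$. Then $\Psi\mathcal P$ is a convex partition, and*

$$N_j(\mathcal P,\gamma)\le N_j(\Psi\mathcal P,\gamma/\Lambda),\qquad N_j(\Psi\mathcal P,\gamma)\le N_j(\mathcal P,\gamma/\Lambda).$$

*Proof.* Affine images of convex sets are convex. A $j$-disk of radius $\gamma r$ in $E\cap B_r(z)$ is mapped to a $j$-dimensional ellipsoid whose semiaxes are at least $\gamma r/\operatorname{Lip}(\Psi^{-1})$. This ellipsoid lies in the ball of radius $r\operatorname{Lip}(\Psi)$ about $\Psi(z)$, which proves the first inequality. Applying it to $\Psi^{-1}$ gives the second. ∎

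**Step 2: The overlay inequality.**

The trivial bound for an overlay is the product of two counts with the same index $j$. The next lemma raises one of the indices.

**Lemma 2.** *Let $0\le j<k$ and $A=(8(k+1)/\gamma)^k$. Any two convex partitions satisfy*

$$N_j(\mathcal P\vee\mathcal Q,\gamma)\le A\big[N_j(\mathcal P,\gamma)N_{j+1}(\mathcal Q,\gamma/64)+N_j(\mathcal Q,\gamma)N_{j+1}(\mathcal P,\gamma/64)\big].$$

*Proof.* By translation and scaling, it suffices to count fat cells in $\mathbb B=B_1(0)$. For a cell $E$ of either partition, let $\rho(E)\in[0,1]$ be the supremum of the radii of $(j+1)$-disks in $E\cap\mathbb B$, or zero if there are none.

We count pairs $(E,E')\in\mathcal P\times\mathcal Q$ such that $E\cap E'$ is $(j,\gamma)$-fat in $\mathbb B$ and $\rho(E)\le\rho(E')$. The remaining pairs are symmetric. There are at most $N_j(\mathcal P,\gamma)$ choices of $E$. Fix one, put $\rho=\rho(E)$, and call the corresponding cells $E'$ its partners. For each partner, choose a $j$-disk $\Delta\subset E\cap E'\cap\mathbb B$ of radius $\gamma$.

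**• The cell $E$ is close to a $j$-plane.** Apply (F1) to the closure of $E\cap\mathbb B$. The relative interior of the ellipsoid lies in $E\cap\mathbb B$, so its $(j+1)$-st largest semiaxis is at most $\rho$. Therefore $E\cap\mathbb B$ lies within distance $k\rho$ of an affine $j$-plane $\Pi$.

If $\rho=0$, the chosen disks are disjoint subsets of $\Pi\cap\mathbb B$. There are then at most $\gamma^{-j}\le A$ partners. From now on, assume $\rho>0$.

**• Each partner is thick along its disk.** Let $o$ be the center of $\Delta$. The set $E'\cap\mathbb B$ contains a $(j+1)$-disk of radius $\rho/2$, and this disk has a diameter orthogonal to $\Delta$. One endpoint of that diameter has the form

$$y=o+u+v,\qquad u\parallel\Delta,\quad v\perp\Delta,\quad \|u\|\le2,\quad\|v\|\ge\rho/2.$$

Let $x\parallel\Delta$ with $\|x\|\le\gamma/2$, and let $0\le t\le\gamma/8$. Then

$$o+x+tv=ty+(1-t)\Big(o+\frac{x-tu}{1-t}\Big)\in E',$$

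because $\|x-tu\|/(1-t)\le6\gamma/7$. Thus $E'$ contains a $(j+1)$-dimensional right cylinder of radius $\gamma/2$ and height $\gamma\rho/16$, whose base is concentric with $\Delta$.

Let $\Delta'\subset\Delta$ be the concentric disk of radius $\gamma/4$. For each $x'\in\Delta'$, the cylinder contains a $(j+1)$-disk of radius $\gamma\rho/32$ lying in $B_\rho(x')$. Let $Z(E')$ be the $\rho$-neighborhood of $\Delta'$ in $\mathbb R^k$. It follows that

$$E'\text{ is }(j+1,\gamma/64)\text{-fat in }B_{2\rho}(z)\quad\text{for every }z\in Z(E').\tag{5}$$

**• Compare volumes.** Let $\omega_i$ be the volume of the unit ball in $\mathbb R^i$, with $\omega_0=1$. Each $Z(E')$ has volume at least $\omega_j\omega_{k-j}(\gamma/4)^j\rho^{k-j}$. All these sets lie in $B_2(0)$ and within distance $(k+1)\rho$ of $\Pi$. That region has volume at most $\omega_j\omega_{k-j}2^j((k+1)\rho)^{k-j}$.

By (5), each point belongs to at most $N_{j+1}(\mathcal Q,\gamma/64)$ of the sets $Z(E')$. The number of partners is therefore at most

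$$(8/\gamma)^j(k+1)^{k-j}N_{j+1}(\mathcal Q,\gamma/64)\le A\,N_{j+1}(\mathcal Q,\gamma/64).\qquad∎$$

**Step 3: Halving the network.**

Put $\delta=\lambda/M\le1/2$. By the contraction principle, every block is a bijection. Its distortion is at most $(1+\delta)/(1-\delta)\le e^{3\delta}$. Append identity blocks until there are $2^\ell$ blocks, where $\ell=\ell_+$.

For a dyadic interval $I$ of blocks, let $\Phi_I$ be their composition and $\mathcal P_I$ its partition into cells. When $|I|=2^i$, the distortion of $\Phi_I$ is at most $\Lambda_i=\exp(3\delta2^i)$. Hence

$$\Gamma:=\sum_{i<\ell}\log\Lambda_i\le6\lambda.$$

If $I_1$ and $I_2$ are the first and second halves of $I$, then

$$\Phi_{I_1}\mathcal P_I=(\Phi_{I_1}\mathcal P_{I_1})\vee\mathcal P_{I_2}.\tag{6}$$

For $0\le j\le k$ and $0\le i\le\ell$, define

$$\gamma_{j,i}=64^{-j}\prod_{i\le t<\ell}\Lambda_t^{-2},\qquad a_{j,i}=\max_{|I|=2^i}\log N_j(\mathcal P_I,\gamma_{j,i}).$$

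Every $\gamma_{j,i}$ is at least $\gamma_*=64^{-k}e^{-2\Gamma}$. Set $A_*=(8(k+1)/\gamma_*)^k$.

Use Lemma 1 to pass from $\mathcal P_I$ to the partition (6), and apply Lemma 2. Then use Lemma 1 again to return from $\Phi_{I_1}\mathcal P_{I_1}$ to $\mathcal P_{I_1}$. Since $\gamma_{j,i}/\Lambda_{i-1}^2=\gamma_{j,i-1}$, this gives

$$a_{j,i}\le\log(2A_*)+a_{j,i-1}+a_{j+1,i-1}\qquad(j<k,\ i\ge1).$$

One block has at most $2^S$ cells, so $a_{j,0}\le S$. By (4), $a_{k,i}\le\log A_*$.

The numbers $b_{j,i}=a_{j,i}+\log(2A_*)$ therefore satisfy $b_{j,i}\le b_{j,i-1}+b_{j+1,i-1}$. For $i=0$ or $j=k$, they are at most $b_*=S+2\log(2A_*)$. Induction with (1) yields

$$b_{j,i}\le b_*\binom{i}{\le k-j}.$$

Take $j=0$ and $i=\ell$, and note that $b_*\le c(S+k^2+k\Gamma)$. By (4), this proves (i).

*Remark.* Stability was used only to obtain invertibility and to bound $\Gamma$. Suppose instead that every composition of consecutive blocks is a bijection of distortion at most $\Lambda$. Then (i) holds with $\ell_+\log\Lambda$ in place of $\lambda$.

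**Step 4: A network with many regions.**

A *ramp* is a continuous function that equals 0 to the left of an interval, equals 1 to its right, and is affine on it. A *simple block* is a map

$$z\mapsto z+g(z_i)v,\qquad \operatorname{Lip}(g)\|v\|\le\delta,$$

where $g$ is a ramp or the identity. Its branch needs two units. Write $\|z\|_{(j)}$ for the norm of the first $j$ coordinates.

Call a finite set $X\subset\mathbb R$ *$(j,T)$-decodable* if there is $r>0$ with the following property. For every $v\in\mathbb R^k$ with $\|v\|\le r$, some composition $\Psi_v^X$ of at most $T$ simple blocks satisfies

$$\Psi_v^X(z)=z+xv\quad\text{whenever }x\in X\text{ and }\|z-xe_j\|_{(j)}\le r.\tag{7}$$

Conjugation by a dilation preserves simple blocks. Hence, if $X$ is $(j,T)$-decodable, so is $aX$ for every $a>0$.

Every set $X=\{0=x_0<\dots<x_T\}$ is $(j,T)$-decodable. Indeed, let block $i$ add $(x_i-x_{i-1})g_i(z_j)v$, where $g_i$ rises on the middle third of $[x_{i-1},x_i]$. For small $r$ these blocks are simple, and $z_j$ stays close to $x$ throughout. The increments then sum to $xv$.

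**Lemma 3.** *Let $2\le j\le k$. Suppose $X$ is $(j,T)$-decodable and $Y$ is $(j-1,T')$-decodable. For sufficiently small $a>0$, the set $X+aY$ has $|X||Y|$ elements and is $(j,2T+T'+2)$-decodable.*

*Proof.* Let $r_X$ be a radius for $X$. Choose $0<\beta\le\delta$ and $a>0$ so that the sums $x+ay$ are distinct and

$$\beta\big(1+\max_{x\in X}|x|\big)\le r_X/4,\qquad a\max_{y\in Y}|y|\le r_X/4.$$

The shear $Hz=z+\beta z_je_{j-1}$ and its inverse are simple blocks. Let $z=(x+ay)e_j+w$, where $\|w\|_{(j)}\le r$, and let $\|v\|\le r$. Apply the following maps in order.

| Map | Resulting state |
|---|---|
| $\Psi^X_{-\beta e_{j-1}}$ | $z-\beta xe_{j-1}$ |
| $H$ | $(x+ay)e_j+\beta aye_{j-1}+Hw$ |
| $\Psi^{\beta aY}_{Hv/\beta}$ | $(x+ay)e_j+\beta aye_{j-1}+Hw+ayHv$ |
| $H^{-1}$ | $z-\beta xe_{j-1}+ayv$ |
| $\Psi^X_{\beta e_{j-1}+v}$ | $z+(x+ay)v$ |

At both calls for $X$, the state is within $r_X/2+O(r)$ of $xe_j$ in the first $j$ coordinates, and the subscript has norm at most $r_X/4+r$. At the call for $\beta aY$, we have $\|Hw\|_{(j-1)}\le2r$ and $\|Hv/\beta\|\le2r/\beta$. Thus (7) applies to all three calls when $r$ is small enough. ∎

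We claim that for $1\le j\le k$ and $i\ge0$ there is a $(j,\,2\cdot3^i-1)$-decodable set with $2^{\binom{i}{\le j}}$ elements. For $i=0$, take $\{0,1\}$. For $j=1$, take $\{0,\dots,2^{i+1}-1\}$. The other cases follow from Lemma 3 and (1).

Take $j=k$, $i=\ell_-$ and a small $v\ne0$, and append identity blocks. By (7), the resulting network is translation by $xv$ near $xe_k$ for each $x\in X$. These affine maps are distinct, which proves (ii). ∎

## 5 Conclusion

Near-identity scaling restricts a narrow residual network in a way that no linear readout can undo. At fixed width, the number of regions falls from exponential to quasi-polynomial, and the VC dimension from quadratic to nearly linear. The best approximation exponent for Besov functions is halved. Once the number of channels grows faster than $\log M$, the full exponent returns.

The results are asymptotic in depth. For ConvResNets, the narrow regime requires $\log M$ to be large relative to $DC$, and the wide construction uses extremely large readout weights. We make no claim about training. The exact power of the logarithm in Theorem 2 remains open, as does the exact approximation exponent when $C/\log M$ tends to a positive constant.

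## References

- Bartlett, P., Evans, S. and Long, P. (2018). Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.
- Behrmann, J., Grathwohl, W., Chen, R., Duvenaud, D. and Jacobsen, J.-H. (2019). Invertible residual networks. *ICML*.
- Bennett, C. (1989). Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18.
- de Berg, M., van der Stappen, A. F., Vleugels, J. and Katz, M. (2002). Realistic input models for geometric algorithms. *Algorithmica* 34.
- Björner, A., Las Vergnas, M., Sturmfels, B., White, N. and Ziegler, G. (1999). *Oriented Matroids*, 2nd ed. Cambridge University Press.
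- Buhrman, H., Cleve, R., Koucký, M., Loff, B. and Speelman, F. (2014). Computing with a full memory: catalytic space. *STOC*.
- Buzzi, J. (2001). Piecewise isometries have zero topological entropy. *Ergodic Theory Dynam. Systems* 21.
- Carstensen, P. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley.
- Hanin, B. and Rolnick, D. (2019). Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Kruglikov, B. and Rypdal, M. (2006). Entropy via multiplicity. *Discrete Contin. Dyn. Syst.* 16.
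- Kuehn, C., Kuntz, S.-V. and Wöhrer, T. (2026). Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591.
- Liu, H., Chen, M., Zhao, T. and Liao, W. (2021). Besov function approximation and binary classification on low-dimensional manifolds using convolutional residual networks. *ICML*; arXiv:2109.02832.
- Montúfar, G., Pascanu, R., Cho, K. and Bengio, Y. (2014). On the number of linear regions of deep neural networks. *NeurIPS*.
- Oono, K. and Suzuki, T. (2019). Approximation and non-parametric estimation of ResNet-type convolutional neural networks. *ICML*.
- Siegel, J. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.
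- Zhou, Q., Zhou, X. and Yang, X.-S. (2026). Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597.

## Appendix A: Proof of Theorem 2

### A.1 Upper bound

Theorem 1 bounds the number of patterns of one network, but the set of patterns varies with the parameters. We first count the possible sets.

Let $N\ge2^S$ be the bound on the number of cells in Theorem 1(i). Since $k\le S$ and $\binom{\ell_+}{\le k}\ge\ell_+$,

$$G:=\log N+k\log(MS)\le c(1+\lambda)S^2\binom{\ell_+}{\le k}.\tag{8}$$

Pad the network to $2^{\ell_+}$ blocks. For a dyadic interval $I$, let $\Sigma_I$ be the set of patterns of $\Phi_I$ on $\mathbb R^k$. The blocks preceding $I$ form a bijection, so each such pattern extends to a pattern of the whole network. Hence $|\Sigma_I|\le N$. Let $Q_I$ be the number of different sets $\Sigma_I$ arising from stable networks.

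**• Counting sets of patterns.** Fix the sets $\Sigma_{I_1}$ and $\Sigma_{I_2}$ for the two halves of $I$. Then $\Sigma_I$ is contained in the fixed list $\Sigma_{I_1}\times\Sigma_{I_2}$ of at most $N^2$ candidates. For a single block, use the list of all patterns, which has at most $2^S\le N$ members.

A candidate occurs exactly when its system (3) is feasible. Form the matrix whose rows are the coefficients of the affine functions $g_u^\sigma$, and append the row $(0,\dots,0,1)$. The system is feasible exactly when the column space contains a vector with the prescribed signs and a positive last entry. By (F3), this is determined by the signs of the minors.

The matrix has at most $MS+1$ rows and $k+1$ columns. Its entries are polynomials of degree at most $MS$ in the at most $|I|S$ parameters of $I$. There are at most $(3MS)^{k+1}$ minors, each of degree at most $(k+1)MS$. Applying (F2) to the minors of all candidates gives

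$$\log Q_I\le\log Q_{I_1}+\log Q_{I_2}+c|I|SG.$$

For a single block, the first two terms on the right are absent. Summing over the dyadic tree, the full network has at most $Q$ possible sets of patterns, where $\log Q\le cMS\ell_+G$.

**• Counting labelings.** Fix inputs $x_1,\dots,x_n$ and one possible set $\Sigma$. For each $i$ and each $\sigma\in\Sigma$, list the values $g_u^\sigma(Px_i)$ and the output computed with the ReLUs frozen at $\sigma$. These are at most $nN(MS+1)$ polynomials of degree at most $MS+1$. They involve at most $MS+k+1$ parameters, including the readout.

By (3), their signs determine the actual pattern of each input, and hence its label. If the inputs are shattered, (F2) gives

$$2^n\le Q\,\big(8e\,nN(MS+1)^2\big)^{MS+k+1}.$$

Thus $n\le cMS(\ell_+G+\log n)$. Since $\log(MS)\le G$, this implies $n\le cMS\ell_+G$. Together with (8), this proves (i). ∎

### A.2 Lower bound

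An *$n$-bit reader* consists of a composition of simple blocks on $\mathbb R^{k-3}$, a coordinate $j$, and numbers $x(b)$ for $b\in\{0,1\}^n$. We require that, starting from $x(b)e_j$, the ramp of a designated block takes the value $b_t$, for each $t\le n$. Distinct bits need distinct blocks. We construct two readers with at most $M/3$ blocks.

**• First reader.** Repeat the induction after Lemma 3 in $\mathbb R^{k-3}$, but use $\{0,1\}$ in both base cases. With $j=k-3$ and $i=\ell_-$, it produces a set $\{\sum_{t\le n}a_tb_t:b\in\{0,1\}^n\}$, where $n=\binom{\ell_-}{\le k-4}$. Each bit is the value of a ramp. This holds in the base cases, and Lemma 3 preserves it because its construction calls the decoders of both summands. The number of blocks is less than $2\cdot3^{\ell_-}\le M/3$.

**• Second reader.** Start from $z_1=\sum_{t\le n}b_t4^{-t}$ and $z_2=0$. Let $g_t$ be the ramp on $[4^{-t}/3,\ 2\cdot4^{-t}/3]$. In round $t$, perform successively

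$$z_2\leftarrow z_2+4^{-t}g_t(z_1),\qquad z_1\leftarrow z_1-4^{-t}g_t(z_2),\qquad z_2\leftarrow z_2/16.$$

By induction, round $t$ starts with $z_1=\sum_{t'\ge t}b_{t'}4^{-t'}$ and $0\le z_2\le4^{-t}/3$, and both ramps take the value $b_t$.

Each update is a composition of $\lceil3/\delta\rceil$ identical simple blocks. For the first two this uses $\operatorname{Lip}(4^{-t}g_t)=3$, and for the third it uses $\log16<3$. A round therefore needs at most $12/\delta$ blocks, so we may take $n=\lfloor\lambda/36\rfloor$.

**• From a reader to a shattered set.** After a dilation, assume $|x(b)|\le\delta/2$ for all $b$. Let $m=\lfloor M/3\rfloor$, and consider the inputs

$$ie_{k-2}+te_{k-1},\qquad 1\le i\le m,\quad1\le t\le n,$$

with arbitrary labels $b^i_t$. Put $x^0=0$ and $x^i=x(b^i)$.

For $1\le h\le m$, let block $h$ add $(x^h-x^{h-1})g(z_{k-2})e_j$, where $g$ is the ramp on $[h-1,h]$. These simple blocks load $x^i$ into coordinate $j$.

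Now run the reader on the first $k-3$ coordinates. Suppose the block designated for bit $t'$ evaluates the ramp $g(z_l)$. Immediately before it, insert the block

$$z\mapsto z+\alpha\operatorname{ReLU}\big(g(z_l)-|z_{k-1}-t'|\big)e_k.$$

For a sufficiently small common $\alpha>0$, all these branches are $\delta$-Lipschitz. The final state has $z_k=\alpha b^i_t$, so the readout $z_k-\alpha/2$ realizes the labels. At most $M$ blocks are used, and each fits the stated architecture. Hence $mn$ points are shattered, which proves (ii). ∎

## Appendix B: Proof of Theorem 3

### B.1 Lower bound

We use the standard reduction to VC dimension (Yarotsky, 2017). Given $n$, place $n$ smooth bumps of height 1 with disjoint supports in a fixed compact part of one chart. Take them to be translates of one function at scale $h\asymp n^{-1/d}$.

Let $f$ be $h^s$ times any signed sum of these bumps, and put $r=\lfloor s\rfloor+1$. The derivatives of $(f\rho_i)\circ\phi_i^{-1}$ of order $j\le r$ are $O(h^{s-j})$. Its $r$-th modulus of smoothness at scale $t$ is therefore $O(h^s\min\{1,(t/h)^r\})$. This bounds the Besov norm of $f$ independently of $n$ and of the signs.

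Thus $\mathcal U$ realizes all sign patterns on the $n$ centers with amplitude at least $cn^{-s/d}$. Any class with smaller approximation error shatters the centers. Taking $n=\operatorname{VCdim}(\mathcal S)+1$ and applying Theorem 2(i) proves (i). ∎

### B.2 Upper bound

We approximate the target by an ordinary deep network, and then reproduce that network exactly.

**Lemma 4.** *There is $w\ge D$ such that, for every $T\ge1$ and $f\in\mathcal U$, some ReLU network of width $w$ with $T$ hidden layers approximates $f$ on $\mathcal M$ with error at most $cT^{-2s/d}$.*

*Proof.* By (F4), there are networks $\widetilde g_i$ of depth $T$ that approximate $(f\rho_i)\circ\phi_i^{-1}$ on $[0,1]^d$ with error $O(T^{-2s/d})$.

Let $R$ bound all functions in $\mathcal U$. Choose a fixed ReLU network $\chi_i\ge0$ that is at least $R$ on $\operatorname{supp}\rho_i$ and vanishes on $\mathcal M\setminus U_i$. By compactness, a multiple of a finite sum of functions $\operatorname{ReLU}(r-\|x-x_0\|_1)$ suffices. Set

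$$\bar f=\sum_i\max\{-\chi_i,\min\{\chi_i,\widetilde g_i\circ\phi_i\}\}.$$

On $U_i$ we have $|f\rho_i|\le\chi_i$, so clipping does not increase the error. On $\mathcal M\setminus U_i$, both $f\rho_i$ and the $i$-th summand vanish. The network $\bar f$ has bounded width and depth $T+O(1)$. Adjusting $T$ and the constant completes the proof. ∎

**Lemma 5.** *Let $m\ge2$, $i\ge1$ and $\delta>0$. On $[-B,B]^D$, every scalar ReLU network of width $w\ge D$ with $T=m^i$ hidden layers equals a ConvResNet with $\delta$-Lipschitz branches, at most $(2m)^i$ blocks, $L\le D$, filter size at most 2, and*

$$C=J=1+2w\big(i(m-1)+2\big).$$

*Proof.* Write the given network as

$$h_0=(x_1+B,\dots,x_D+B,0,\dots,0),\qquad h_t=\operatorname{ReLU}(A_th_{t-1}+b_t),$$

followed by an affine function of $h_T$. Divide all channels except the input channel into *registers*, each consisting of two groups of $w$ channels. The value of a register is the first group minus the second, read in the first row. All registers start at zero.

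**• Gathering the input.** The first branch has $D$ layers. Its first layer adds $B$ to the input channel. Each later layer keeps the existing channels and appends a copy of the last one, shifted by one row. All values are nonnegative, so the ReLUs leave them unchanged.

Scale the last layer by a sufficiently small $\alpha_0>0$ and direct its output to one register. This branch is $\delta$-Lipschitz and stores $\alpha_0h_0$.

**• Writing and erasing.** Choose positive $\alpha_1,\dots,\alpha_T$ with $\sqrt2\,\alpha_t\|A_t\|\le\delta\alpha_{t-1}$. Say that layer $t$ is *stored* if some register has value $\alpha_th_t$. If a register has value $y=\alpha_{t-1}h_{t-1}$, one convolutional layer of filter size one computes

$$\operatorname{ReLU}\Big(\frac{\alpha_t}{\alpha_{t-1}}A_ty+\alpha_tb_t\Big)=\alpha_th_t.$$

This branch acts separately on each row and is $\delta$-Lipschitz. Adding it to the first group of a register with value zero stores layer $t$. Adding it to the second group of a register storing layer $t$ returns that value to zero. So while layer $t-1$ is stored, one block can write or erase layer $t$.

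**• Bennett's schedule.** We define a routine of level $j$. Given a stored layer $t$, it stores layer $t+m^j$ and leaves all other register values unchanged. Level 0 is a single write. Level $j$ calls level $j-1$ a total of $m$ times, storing

$$t+m^{j-1},\quad t+2m^{j-1},\quad\dots,\quad t+m^j.$$

It then erases the first $m-1$ of these, in reverse order. Each erasure runs the corresponding routine backwards, with writes and erasures exchanged and with currently empty registers as workspace.

By induction, level $j$ uses $(2m-1)^j$ blocks and at most $j(m-1)+1$ registers besides the starting one. Run level $i$ from layer 0. The total number of blocks is $1+(2m-1)^i\le(2m)^i$. At the end a register holds $\alpha_Th_T$, and the readout divides it by $\alpha_T$ and applies the original output layer. ∎

To prove (ii), choose $m$ so large that

$$\frac{2s}{d}\cdot\frac{\log m}{\log(2m)}\ge\frac{2s}{d}-\nu.$$

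For $M\ge2m$, put $i=\lfloor\log_{2m}M\rfloor$ and $T=m^i$. Then $T\ge M^{\log m/\log(2m)}/m$. Apply Lemma 4, and then Lemma 5 with $\delta=\lambda/M$. Give all unused blocks and channels zero weights.

The resulting ConvResNet is $\lambda$-stable, uses $O_\nu(\log M)$ channels, and has error at most $cT^{-2s/d}\le c_\nu M^{-2s/d+\nu}$. For $M<2m$, the zero function suffices after enlarging $c_\nu$. ∎
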